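# Relaxed Chebyshev Steplengths and the Limits of the Gradient Direction on Nearly Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a convex quadratic with condition number $\kappa$, well chosen steplengths allow the gradient method to halve the error in $O(\kappa^{1/2})$ iterations. We ask how much of this survives when the Hessian is only known to lie, everywhere, between $(1-\eta)Q$ and $(1+\eta)Q$, where $Q$ has condition number $\kappa$. For small $\eta$, we show that an explicit underrelaxation of the Chebyshev steplengths attains the exponent $1/2+O(\eta^{1/6})$ in every dimension. It uses only $\eta$ and bounds on the spectrum of $Q$. We also show that, for every $\eta\in(0,1)$, the worst-case exponent over all dimensions is at least $1/2+c\eta^{177}$ for nonnegative steplengths, even if they are chosen with complete knowledge of the function. The optimal exponent therefore tends to $1/2$ as $\eta\to0$, and its distance from $1/2$ lies between two powers of $\eta$.

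**Key Words:** Gradient method, relaxation, Chebyshev steplengths, nonmonotone methods, lower bounds.

## 1 Introduction

When the gradient method is slow, the cause may be the steplength or the search direction. Raydan and Svaiter [13] argued that it is the steplength. They supported this view with randomly relaxed Cauchy steps and with a variant of the Barzilai-Borwein method [4], both on convex quadratics. For quadratics the view is also confirmed by Young's Chebyshev steplengths [15], which give an iteration count of order $\kappa^{1/2}$, the same order as conjugate gradients.

For general smooth strongly convex functions, the known exponents of $\kappa$ are much larger. Altschuler and Parrilo [2] obtained the exponent $0.7864\ldots$ with the silver steplengths. Following work of Ma and Chen [10], this value was shown to be optimal among deterministic sequences fixed in advance (Liu and Ye [9], Jeong and Hong [6]). In those lower bounds the hard function depends on the sequence, and indeed Divilkovskiy [5] and Sengupta [14] have lowered the exponent by adaptive or random choices, down to about $0.74$. For separable functions, random steplengths reach $1/2$ in an almost sure asymptotic sense [3], which extends the quadratic result of Kalousek [7]. The sensitivity of Chebyshev iterations to gradient noise and to Hessian variation has been studied in [1] and [12].

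In this work we test the thesis of [13] in an arbitrarily small neighborhood of the quadratics. We allow the Hessian to vary by a relative amount $\eta$ that does not depend on $\kappa$, and we assume no separability. We prove that, for small $\eta$, the best exponent attainable with nonnegative steplengths lies between

$$\tfrac12+c\,\eta^{177}\qquad\text{and}\qquad \tfrac12+C\,\eta^{1/6}.$$

The upper bound is attained by a fixed explicit sequence. The lower bound holds on a single function, of large dimension, for all nonnegative sequences at once. It therefore covers line searches, random relaxations, retards, and every other rule for choosing nonnegative steplengths. Since momentum methods keep the exponent $1/2$ on these functions [11], the loss is due to the direction.

In Section 2 we introduce the relaxed Chebyshev method and prove the upper bound. In Section 3 we construct a random perturbation of the quadratic $\frac12\|x\|^2$. In Section 4 we use it to prove the lower bound. Section 5 contains final remarks.

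## 2 Relaxed Chebyshev method

Let $Q$ be symmetric positive definite (SPD), and let $0\le\eta<1$. Our model problem is to minimize $f(x)=\frac12\langle x,Qx\rangle+h(x)$, where $h$ is differentiable and

$$\|Q^{-1/2}(\nabla h(x)-\nabla h(x'))\|\le\eta\,\|Q^{1/2}(x-x')\|\qquad\text{for all }x,x'. \tag{1}$$

We call this class $\mathcal F(Q,\eta)$. For $f\in C^2$, condition (1) means that $(1-\eta)Q\preceq\nabla^2f\preceq(1+\eta)Q$ everywhere. The minimizer is denoted by $x^*$, and $\|x\|_Q=\|Q^{1/2}x\|$. The gradient method is

$$x_k=x_{k-1}-t_k\nabla f(x_{k-1}),\qquad k\ge1. \tag{2}$$

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

Define $r_0=0$ and

$$r_{2k}=\frac{1-\sqrt{1-r_k}}2,\qquad r_{2k+1}=\frac{1+\sqrt{1-r_k}}2 .$$

These are Chebyshev points of $[0,1]$, in a recursive order of the kind introduced by Lebedev and Finogenov [8] (see also [1]). For $0<\varepsilon\le1/10$, the *relaxed Chebyshev method* is (2) with

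$$t_k=r_k^{-(1-\varepsilon)}. \tag{3}$$

Thus the Chebyshev steplength $1/r_k$ is multiplied by the relaxation parameter $r_k^{\varepsilon}\le1$.

Put $\gamma=1-\varepsilon$ and $K=4^\gamma\in(3,4)$. Let $\nu(k)$ be the exponent of $2$ in $k$, and let $s(k)$ be the sum of the binary digits of $k$. We have $r_k\in[1/2,1]$ for odd $k$, and $r_{2k}\ge r_k/4$. Also, $r_k=\sin^2\theta$ with $0\le\theta\le\pi/2$ implies $r_{2k}=\sin^2(\theta/2)$. Hence

$$\tfrac12\,4^{-\nu(k)}\le r_k\le4^{1-\nu(k)},\qquad t_k\le2K^{\nu(k)}. \tag{4}$$

We first bound the products $P_{l,k}(\lambda)=\prod_{j=l+1}^k(1-t_j\lambda)$.

**Lemma 2.1** *Let $i\ge0$ and $0\le a<b$ be integers, and let $K^{-i-1}<\lambda\le K^{-i}$. Put $l=(a+1)2^i-1$, $k=(b+1)2^i-1$ and $n=b-a$. Then*

$$|P_{l,k}(\lambda)|\le2(n+1)^5e^{-\varepsilon n/4}\,4^{s(a)-s(b)} .$$

**Proof.** Write $\lambda=u^\gamma$, so that $4^{-i-1}<u\le 4^{-i}$. We have $|1-z^\gamma|\le|1-z|$ for $z>0$, and $|1-z^\gamma|\le\gamma|1-z|$ for $z\ge1$. By (4), $u/r_j\ge1$ whenever $2^{i+2}$ divides $j$, which happens for at least $\lfloor n/4\rfloor$ indices in $(l,k]$. Therefore

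$$|P_{l,k}(\lambda)|\le2e^{-\varepsilon n/4}\prod_{j=l+1}^k|1-u/r_j| .$$

The map $T(u)=4u(1-u)$ preserves $[0,1]$, and $(1-u/r_{2j})(1-u/r_{2j+1})=1-T(u)/r_j$ for $j\ge1$. So the last product equals $\prod_{j=a+1}^b|1-u'/r_j|$ with $u'=T^i(u)\in[0,1]$. By the same identity, the factors in a dyadic interval $[m2^h,(m+1)2^h)$ of index $m\ge1$ multiply to $|1-T^h(u')/r_m|$. This is at most $1$ if $m$ is odd, and at most $2\cdot4^{\nu(m)}$ in general.

Let $j^*$ maximize $\nu$ on $(a,b]$, and put $V=\nu(j^*)$. Both $n_1=j^*-1-a$ and $n_2=b-j^*$ are less than $2^V$. Splitting $(a,j^*)$ from the right according to the binary expansion of $n_1$ gives dyadic intervals of odd index.

Next write $n_2+1=2^{h_1}+\dots+2^{h_p}$ with $h_1>\dots>h_p$, and split $[j^*,b]$ from the left. The indices of the resulting intervals have $\nu$ equal to $V-h_1,\ h_1-h_2,\dots,h_{p-1}-h_p$. Hence the whole product is at most $2^p4^{V-h_p}$.

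Finally, $s(a)=s(j^*)-1+V-s(n_1)$ and $s(b)=s(j^*)+p-1+h_p$, so

$$2^p4^{V-h_p}=8^p\,4^{s(n_1)}\,4^{s(a)-s(b)} .$$

Since $2^p$ and $2^{s(n_1)}$ are at most $n+1$, the result follows. $\square$

The iterates of (3) can make very large excursions. The proof of the next theorem controls them by measuring differences of iterates on all dyadic time scales at once.

**Theorem 2.1** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\varepsilon\le1/10$ and $\eta\le c_0\varepsilon^6$. Let the spectrum of $Q$ lie in $[1/\kappa,1]$, and let $N=2^J\ge C_0\,\varepsilon^{-5}\kappa^{1/(2-2\varepsilon)}$. Then, for every $f\in\mathcal F(Q,\eta)$ and every $x_0$, the relaxed Chebyshev method satisfies*

$$\|x_{N-1}-x^*\|_Q\le\tfrac12\|x_0-x^*\|_Q .$$

**Proof.** We take $C_0\ge1$; the constants $C$ below do not depend on $c_0$ or $C_0$. Put $y_k=Q^{1/2}(x_k-x^*)$, and define $w_k$ by $Q^{-1/2}\nabla f(x_k)=y_k+w_k$. By (1),

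$$\|w_k\|\le\eta\|y_k\|,\qquad\|w_k-w_l\|\le\eta\|y_k-y_l\| .$$

Since $y_k=y_{k-1}-t_kQ(y_{k-1}+w_{k-1})$, for $l\le k$ and any vector $w$ we have

$$y_k+w=P_{l,k}(Q)(y_l+w)-\sum_{j=l+1}^kt_jQP_{j,k}(Q)(w_{j-1}-w). \tag{5}$$

*Step 1: a weighted measure of the trajectory.* A dyadic interval of level $i$ is a set of indices $B=[a2^i,(a+1)2^i)\subset[0,N)$. Give it the weight $v(B)=2^{J-i}4^{-s(a)}$. Its left and right halves satisfy $v(B^-)=2v(B)$ and $v(B^+)=v(B)/2$. Write $y_B$ and $w_B$ for the values at the last index of $B$. Let $A$ be the least number such that

$$\|y_{N-1}\|\le A,\qquad \|y_{B^-}-y_B\|\le A\,v(B)\quad\text{for all $B$ of level at least }1 .$$

We will prove that $A\le CH$, where $H=\|y_0\|/C_0+\varepsilon^{-6}\eta A$.

If $B\subset B'$ and their levels differ by $h$, summing along the chain of intervals between them gives

$$\|w_B-w_{B'}\|\le2^{h+1}\eta A\,v(B). \tag{6}$$

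Let $B_0,B_1,\dots$ be the consecutive intervals of one level. Then

$$\|w_{B_0}\|\le C\eta A\,v(B_0),\qquad\|w_{B_a}-w_{B_{a-1}}\|\le C\eta A\,v(B_a). \tag{7}$$

For the first bound, note that the weights double along the chain from $[0,N)$ down to $B_0$. For the second, let $D$ be the smallest dyadic interval containing $B_{a-1}$ and $B_a$. Then $w_{B_{a-1}}=w_{D^-}$ and $v(D)=2v(D^+)$, and the weights double along the chain from $D^+$ down to $B_a$.

For $B$ of level $i$ we also have

$$\sum_{j-1,j\in B}t_j\le CK^i,\qquad S(B):=\sum_{j-1,j\in B}t_j\|w_{j-1}-w_B\|\le C\eta A\,K^iv(B). \tag{8}$$

The first bound follows from (4), because $2^{i-1-h}$ of these indices have $\nu(j)=h$. It gives $S(B)\le S(B^-)+S(B^+)+C\eta AK^iv(B)$. The second bound then follows by induction on $i$, since $(2+\frac12)/K<5/6$.

*Step 2: each part of the spectrum on its own time scale.* Let $\Pi_i$ be the spectral projection of $Q$ for $(K^{-i-1},K^{-i}]$. If $\Pi_i\neq0$ then $2^i\le\kappa^{1/(2\gamma)}$, and so $2^{J-i}\ge C_0\varepsilon^{-5}$. By (8), if $l\le k$ belong to one interval of level $h\le i$, then

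$$\|P_{l,k}(Q)\Pi_i\|\le C,\qquad\|(P_{l,k}(Q)-I)\Pi_i\|\le CK^{h-i}. \tag{9}$$

Fix $i$ with $\Pi_i\ne0$. Let $B_a$ be the intervals of level $i$, let $k_a$ be their last indices, and put $R_a=\Pi_i(y_{B_a}+w_{B_a})$. At the first index $l$ of $B_a$, $a\ge1$, we have

$$y_l+w_{B_a}=(I-t_lQ)(y_{B_{a-1}}+w_{B_{a-1}})+(w_{B_a}-w_{B_{a-1}}). \tag{10}$$

Applying (5) inside $B_a$ with $w=w_{B_a}$, and using (7), (8) and (9), we get

$$R_0=P_{0,k_0}(Q)\Pi_iy_0+E_0,\qquad R_a=P_{k_{a-1},k_a}(Q)R_{a-1}+E_a,$$

where $E_a$ lies in the range of $\Pi_i$ and $\|E_a\|\le C\eta A\,v(B_a)$.

Now $4^{s(a)-s(b)}=v(B_b)/v(B_a)$. The sequence $(n+1)^5e^{-\varepsilon n/4}$ has maximum $O(\varepsilon^{-5})$ and sum $O(\varepsilon^{-6})$. So Lemma 2.1 yields

$$\|R_b\|\le C\Big(\frac{\varepsilon^{-5}\|y_0\|}{2^{J-i}}+\varepsilon^{-6}\eta A\Big)v(B_b)\le CH\,v(B_b).$$

In (10) we have $\|(I-t_lQ)\Pi_i\|\le C4^{\nu(a)}$, while $v(B_a)=4^{\nu(a)-1}v(B_{a-1})$. Also $\|y_0\|\le Hv(B_0)$. Thus one more application of (5) extends the estimate to all indices:

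$$\|\Pi_i(y_k+w_B)\|\le CH\,v(B)\qquad\text{for $B$ of level $i$ and }k\in B. \tag{11}$$

*Step 3: closing the estimate.* Let $B$ have level $h\ge1$. For $i<h$, the last indices of $B$ and $B^-$ are last indices of intervals of level $i$ with weight at most $2^{i-h+2}v(B)$. Summing (11) over these $i$ gives

$$\Big\|\sum_{i<h}\Pi_i(y_B-y_{B^-})\Big\|\le CHv(B)+\|w_B-w_{B^-}\|\le CHv(B).$$

For $i\ge h$ with $\Pi_i\neq0$, apply (11) to the interval of level $i$ containing $B$, and use (6). This gives $\|\Pi_i(y_{B^-}+w_B)\|\le C2^{i-h}Hv(B)$. Then (5), (8) and (9), with $w=w_B$, give

$$\|\Pi_i(y_B-y_{B^-})\|\le C(2/K)^{i-h}Hv(B),$$

which is summable in $i$. Finally, (11) gives $\|y_{N-1}+w_{N-1}\|\le\sum_{i\le J}C2^{i-J}H$, so $\|y_{N-1}\|\le CH$.

We have shown that $A\le C_1(\|y_0\|/C_0+c_0A)$ for an absolute constant $C_1\ge1$. Taking $c_0=1/(2C_1)$ and $C_0=4C_1$, we obtain $\|y_{N-1}\|\le A\le\|y_0\|/2$. $\square$

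## 3 Randomly perturbed quadratics

Can a better choice of steplengths remove the loss in the exponent altogether? In this section we build the obstruction.

A step $t$ nearly annihilates a component whose curvature is close to $1/t$. Our function will try to avoid such steps by changing its curvature slightly. It cannot know when they will come, so it guesses at random. We will arrange that the gain in squared norm from a correct guess outweighs its small probability.

Auxiliary letters from Section 2 are now free for other uses. Let $q$ be an integer larger than a suitable absolute constant, and set

$$b=q^{-1/3},\quad n=q^{60},\quad d=q/n,\quad\Delta=q^7/n,\quad D=q^9/n,\quad W=100q^{24}.$$

Let $I=[1,1+b]$ and $I'=[1-b,1+2b]$. A step $t>0$ is *central* if $1/t\in I$. Its *weight* is $\omega(t)=\log(1+t^{3/4})$, and the weight of a list of steps is the sum of their weights. Put

$$\ell(t)=\frac1b\int_I\log|1-t\lambda|\,d\lambda,\qquad\psi_0(t)=\ell(t)+\frac d{3b}\,\mathbf 1_{\{1/t\in I\}} .$$

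Here $\ell$ describes quadratics, and the second term will be the gain due to the perturbation.

We work in $E=\mathbb R^2\times\mathbb R\times\mathbb R$, with points $z=(z^-,z^0,z^+)$. Put $e=((1,0),1,1)$ and $e'=((0,1),0,0)$, and let $E_0$ be the orthogonal complement of $e'$. A point $z\neq0$ is *balanced* if the ratios between $|z^-|,|z^0|,|z^+|$ are all less than $2$. Its *clock* is

$$\mathrm{cl}(z)=\log\frac{|z^0|^2}{|z^-|\,|z^+|}.$$

Fix a smooth function $\zeta$ of those ratios that equals $1$ at balanced points and $0$ when some ratio exceeds $3$. A *block* is a function

$$\varphi(z)=\tfrac12\big((\lambda-s)|z^-|^2+\lambda|z^0|^2+(\lambda+s)|z^+|^2\big)+\tfrac\Delta2\|z\|^2\zeta(z)\,a(W\mathrm{cl}(z)).$$

In a *random block*, $\lambda$ is uniform on $I'$. Independently, one of two options is taken, each with probability $1/2$:

- **Plain:** $a=0$, and $s=2^{-j}b$ with probability $2^{-j}$, $j\ge1$.
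- **Perturbed:** $s=q^{-3}/n$. Each integer $j$ with $|j|\le W$ is selected independently with probability $q^{-11}$. The function $a$ is the indicator of the union of the intervals $[j,j+1000q]$ over selected $j$, convolved with a fixed smooth probability density supported in $[-1,1]$.

Every block is positively homogeneous of degree two. Since $\Delta W^2=O(q^{-5})$, the map $\nabla\varphi(z)-z$ is $4b$-Lipschitz. Moreover,

$$\nabla_{z^-}\varphi(z)=\lambda'z^-\quad\text{for a scalar $\lambda'=\lambda'(z)$ with }|\lambda'-1|\le4b. \tag{12}$$

**Lemma 3.1** *Let $t_1,\dots,t_l>0$ have weight at most $m$, where $m\ge n$. Assume that $m=n$ or that at most one step is central. Then there is a random variable $\Lambda\ge0$, determined by the random block $\varphi$, such that*

$$\mathbb E\Lambda^2\ge m^{-C}\exp\Big(2\sum_k\psi_0(t_k)-q^{3/4}\Big)$$

*and the following holds whenever $\Lambda>0$. If $z_0\in E_0$ and $\|z_0/K-e\|\le m^{-20}$ for some $K>0$, then the gradient iterates for $\varphi$ are balanced, lie in $E_0$, and satisfy*

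$$\mathrm{cl}(z_k)-\mathrm{cl}(z_{k-1})\ge m^{-13}\min(t_k,1)^2,\qquad\|z_l\|\ge\Lambda K. \tag{13}$$

**Proof.** Call $\mu_k=1/t_k$ the *roots*, and put

$$\theta_k(\lambda)=\frac1{|\mu_k-\lambda|},\qquad U(\lambda)=\sum_k\log|1-t_k\lambda|,\qquad M=\max_{I'}U .$$

At most $Cm$ roots lie within distance $1/4$ of $I$. The others satisfy $\theta_k\le C\omega(t_k)$ on $I'$.

Suppose that at step $k$ the gradient acts on the three components with curvatures $\lambda_k-s,\lambda_k,\lambda_k+s$. Suppose also that $s\ge m^{-6}$ and $s\sum_k\theta_k(\lambda_k)\le C/q$. Then the ratios between components change in total by a factor $1+O(1/q)$, so the iterates stay balanced. At step $k$ the clock increases by

$$-\log\big(1-s^2\theta_k(\lambda_k)^2\big)\in\big[s^2\theta_k(\lambda_k)^2,\ 2s^2\theta_k(\lambda_k)^2\big]. \tag{14}$$

Since $\theta_k\ge\min(t_k,1)/2$, we obtain (13) with $\Lambda=\frac12\prod_k|1-t_k\lambda_k|$. We exhibit two events on which this situation occurs, and put $\Lambda=0$ elsewhere.

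*Step 1: plain blocks.* Take a subinterval of $I'$ of length $1/m$ that contains a maximizer of $U$. The distant roots change $U$ by $O(1)$ on this subinterval. Apply Markov's inequality for derivatives to the polynomial formed by the other roots, which has degree at most $Cm$. It shows that $U\ge M-C$ on an interval of length $cm^{-3}$.

That interval contains no root, so $\sum_k\theta_k\le Cm^4$ on its middle third. Take $\lambda$ there, and $s\in[m^{-5}/2,m^{-5}]$. This gives

$$\mathbb E\Lambda^2\ge m^{-C}e^{2M}. \tag{15}$$

Since $M\ge\sum_k\ell(t_k)$, the lemma follows if at most one step is central. From now on, $m=n$.

*Step 2: perturbed blocks.* Call $\lambda\in I$ *good* if

$$\sum_k\theta_k(\lambda)\le nq^2,\qquad V(\lambda):=\sum_k\min(1,D^2\theta_k(\lambda)^2)\le q^{10}.$$

The points within $1/(nq)$ of a root have measure at most $C/q$ in $I$, and the integral of $\sum_k\theta_k$ over the rest of $I$ is at most $Cn\log q$. Also $\int_IV\le CnD=Cq^9$. Hence the points that are not good have measure at most $C/q$.

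Given $\lambda\in I$, call step $k$ *close* if $|\mu_k-\lambda|\le D$. Cut the list into *runs* by cutting after every close step. Call a run *special* if its last root is within $d$ of $\lambda$ and its other steps satisfy $\sum\theta_k(\lambda)\le q/D$. Let $J(\lambda)$ be the number of special runs.

Let $\lambda$ be good. We aim for $\lambda_k=\lambda+\Delta$ in the special runs and $\lambda_k=\lambda$ elsewhere. With these values $\theta_k(\lambda_k)\le2\theta_k(\lambda)$, so $s\sum_k\theta_k(\lambda_k)\le2/q$.

Let $c_k$ be $W$ times the sum of the increments (14) before step $k$, so that $0\le c_k\le W/2$. Since $Ws^2=100D^2$, formula (14) gives three facts:

- A close step increases $c_k$ by at least $25$.
- The last step of a special run increases it by at least $25q^4$.
- The other steps of a special run increase it by at most $800q$ in total.

For a special run starting with step $k$, require the integer $j=\lfloor c_k\rfloor-3$ to be selected. Then $a=1$ within distance $1$ of each value $c_i$ of the run. By the three facts, the enlarged interval $[j-2,j+1000q+2]$ contains no value $c_i$ from outside the run.

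Require also that no integer be selected whose enlarged interval contains a value $c_i$ from a run that is not special. This requirement is compatible with the previous one. The number of integers it excludes is at most

$$Cq\Big(1+\sum_k\min(1,c_{k+1}-c_k)\Big)\le Cq\,(1+V(\lambda))\le Cq^{11}.$$

So both requirements hold with probability at least $c\,q^{-11J(\lambda)}$. When they do, the curvatures are the intended ones. This follows by induction on $k$, because $W|\mathrm{cl}(z_0)|<1$.

Compare this trajectory with the one at constant curvature $\lambda$. In a special run the last factor $|1-t_k\lambda_k|$ is larger by at least $(\Delta-d)/d\ge q^6/2$. The product of the other factors is multiplied by at least $1-\Delta q/D\ge1/2$. Thus $\Lambda\ge\frac12e^{U}(q^6/4)^{J}$.

Put $Y=U+J/3$, and let $\bar Y$ be its mean over the good set. Since $q^{-11}(q^6/4)^2\ge e^{2/3}$, Jensen's inequality gives

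$$\mathbb E\Lambda^2\ge c\,e^{2\bar Y}. \tag{16}$$

*Step 3: counting special runs.* Partition $I$ into cells with lengths between $D/4$ and $D/2$. For a central step $k$ with root in the cell $Z$, let $j$ be the previous step with root in $Z$, or $j=0$ if there is none. Put

$$S_k=\sum_{j<i<k}\frac3{D+\operatorname{dist}(\mu_i,Z)} .$$

Each pair $(i,Z)$ occurs at most once in these sums, so $\sum_kS_k\le Cn(\log q)/D$. Hence $S_k\le q/D$ for all but $Cn(\log q)/q$ central steps.

Suppose that $S_k\le q/D$, $\lambda\in I$ and $|\lambda-\mu_k|\le d$. Then step $j$ is close, if $j\neq0$. Every step $i$ that is not close satisfies $\theta_i(\lambda)\le3/(D+\operatorname{dist}(\mu_i,Z))$. So the run ending at $k$ is special. The set of these $\lambda$ has measure at least $d$, and $dn=q$. Therefore

$$\frac1b\int_IY\ge\sum_k\psi_0(t_k)-\frac{C\log q}b . \tag{17}$$

*Step 4: the points that are not good.* Moving from $\lambda$ to the complex point $\lambda+\mathrm i d$ increases every term of $U$. A term whose root is within $d$ of $\lambda$ increases by at least $\frac12\log2>\frac13$. So the Poisson formula gives, for $\lambda\in I$,

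$$Y(\lambda)\le U(\lambda+\mathrm id)=\frac1\pi\int_{\mathbb R}\frac{d\;U(y)}{(y-\lambda)^2+d^2}\,dy .$$

Since $U(y)\le\sum_k\log(1+t_k|y|)$, the integral outside $I'$ is at most $Cdn/b$. The kernel has mass $1-O(d/b)$ on $I'$, and $M\ge\sum_k\ell(t_k)\ge-Cn\log q$. Hence $Y\le M+Cq(\log q)/b$ on $I$.

The points that are not good occupy a fraction at most $C/(qb)$ of $I$. Therefore

$$\frac1b\int_IY\le\max(\bar Y,M)+\frac{C\log q}{b^2}.$$

Since $b^{-2}=q^{2/3}$, this inequality and (15), (16), (17) complete the proof. $\square$

The clock of one block is useful only for a limited time. We therefore chain many blocks, so that each passes its error to the next and then stops influencing it.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Put $\beta=100b$ and $v=(e',e)\in E\times E$. A *gate* is the function of $X=(z,y)\in E\times E$ given by

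$$\Gamma(X)=\beta\rho\,\|X\|\,\langle v,X\rangle\;\chi\Big(\frac1\rho\Big\|\frac X{\|X\|}-(p,0)\Big\|\Big),\qquad\Gamma(0)=0 .$$

In a random gate, $p$ is uniform on the unit sphere of $E_0$ and, independently, $\rho=2^{-j}$ with probability $2^{-j}$, $j\ge1$.

The gate is supported in a cone about $(p,0)$, on which $|\langle v,X\rangle|\le2\rho\|X\|$. Hence $\nabla\Gamma$ is $C\beta$-Lipschitz and $\|\nabla\Gamma(X)\|\le C\beta\rho\|X\|$. Direct differentiation also gives

$$\nabla_y\Gamma=\beta\rho\|X\|\chi\,e+\lambda''y,\qquad\text{for a scalar $\lambda''$ with }|\lambda''|\le C\beta. \tag{18}$$

With independent random blocks and gates, define on $E^{N+1}$

$$F(x)=\sum_{g=1}^{N+1}\varphi_g(x^{(g)})-\sum_{g=1}^{N}\Gamma_g(x^{(g)},x^{(g+1)}).$$

This function is positively homogeneous of degree two, and $\nabla F(x)-x$ is $Cb$-Lipschitz. Its distribution does not depend on the steplengths.

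**Lemma 3.2** *There is $\delta$ with $0<\delta\le Cq^{-1/4}d$, independent of $N$, such that the following holds with $\psi=\psi_0-\delta\omega$. For any $l\le N$ and $t_1,\dots,t_l>0$, the gradient iterates for $F$ from $x_0=(e,0,\dots,0)$ satisfy*

$$\mathbb E\|x_l\|^2\ge\exp\Big(2\sum_{k=1}^l\psi(t_k)-Cq^{3/4}\Big).$$

**Proof.** *Step 1: windows.* Cut the list of steps into windows, from left to right. If fewer than two central steps remain, all remaining steps form the last window. Otherwise end the window at the $j$-th remaining central step. Here $j\ge2$ is the largest value for which the earlier steps of the window have weight at most $n$, and $j=2$ if there is no such value.

The *body* of a window consists of all its steps but the final one; the last window is its own body. Let $m_g$ be the maximum of $n$ and the weight of the $g$-th body. Lemma 3.1 applies to this body and to $\varphi_g$, and gives a variable $\Lambda_g$. Every body except possibly the last contains a central step.

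Let $\Omega$ be the total weight and $G$ the number of windows. Two consecutive windows, neither of them last, have total weight greater than $n$. Hence

$$G\le2+2\Omega/n,\qquad\sum_g\log m_g\le G\log n+\Omega/n. \tag{19}$$

*Step 2: the induction.* Condition on the blocks, and suppose that all $\Lambda_g>0$. We restrict the gates one at a time.

Call component $h$ *spent* if $(x^{(h)})^-\in\mathbb R^2$ lies on a line through the origin whose slope exceeds $4\rho_h$ in absolute value. For the gates chosen below, every nonzero point in the cone of $\Gamma_h$ has $z^-\ne0$, with slope at most $4\rho_h$ in absolute value. So if all components $h<g$ are spent, their gates have zero gradient. By (12), these components then remain spent forever.

Let $F_g$ consist of the first $g$ blocks and the first $g-1$ gates, and let $a_g$ be the time at which window $g$ starts. We maintain two properties of the iterates for $F_g$:

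- (a) Up to time $a_g$, component $g$ is zero or satisfies $\|x^{(g)}/K-e\|\le m_g^{-20}$ for some $K>0$.
- (b) At time $a_g$, it lies in $E_0$ and satisfies this inequality with $K=K_g>0$, and all earlier components are spent.

Both hold for $g=1$ with $K_1=1$. Suppose they hold for some $g<G$. Put $k=a_{g+1}-1$, and let $z$ be component $g$ of the $k$-th iterate for $F_g$. By Lemma 3.1, $z\in E_0$ is balanced and $\|z\|\ge\Lambda_gK_g$. Require of $\Gamma_g$ that

$$\tfrac12(m_gm_{g+1})^{-200}\le\rho\le(m_gm_{g+1})^{-200},\qquad\big\|\,p-z/\|z\|\,\big\|\le\rho/4 .$$

Given the blocks and the earlier gates, this has probability at least $(m_gm_{g+1})^{-C}$. Since $|z^-|\ge\|z\|/3$, the cone of this gate has the slope property used above.

*Step 3: approaching the gate.* The iterates for $F_{g+1}$ agree with those for $F_g$ up to the first time $j\le k$ at which they reach a nonzero point of the cone. At time $j$, the clock of component $g$ is within $C\rho$ of $\mathrm{cl}(z)$.

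Up to time $a_g$ that clock is $O(m_g^{-20})$ by (a). The body contains a central step, which advances it by at least $m_g^{-13}/2$. Therefore $j>a_g$, and (13) gives

$$\sum_{j<i\le k}\min(t_i,1)^2\le C\rho\, m_g^{13}.$$

These steps are thus very short, and their weight is at most $m_g$. Hence

$$\tau:=\sum_{j<i\le k}t_i\le Cm_g(\rho\, m_g^{13})^{1/8}\le C(m_gm_{g+1})^{-22}.$$

By Gronwall's inequality, at time $k$ the pair $X=(x^{(g)},x^{(g+1)})$ for $F_{g+1}$ equals $(z,0)+O(\tau\beta\rho\|z\|)$. In particular, $\chi=1$ near $X$.

By (18), for $j<i\le k$ the new component $y=x^{(g+1)}$ stays in $E_0$ and satisfies

$$y_i=y_{i-1}+t_i\xi_ie+O(t_i\|y_{i-1}\|),\qquad y_j=0,\qquad0\le\xi_i\le C\beta\rho\|z\| .$$

So $\|y_i-L_ie\|\le C\tau L_i$, where $L_i=\sum_{j<h\le i}t_h\xi_h$. This proves (a) for $g+1$ up to time $k$.

*Step 4: passing the gate.* The next step $t=t_{k+1}$ is central, so $1-b\le t\le1$. By (18),

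$$y_{k+1}=K_{g+1}(e+O(\tau)),\qquad K_{g+1}=t\beta\rho\|X\|\ge\rho^2\Lambda_gK_g .$$

By (12), this step multiplies $(x^{(g)})^-$ by a scalar of absolute value at most $6b$, and adds $(0,t\beta\rho\|X\|)$. The resulting first coordinate is at most $7b\|z\|$ in absolute value, and the second is at least $\beta\rho\|z\|/2$. The absolute slope is therefore at least $100\rho/14>4\rho$. Component $g$ is spent, and (a) and (b) hold for $g+1$.

Finally, with probability at least $c$ the cone of $\Gamma_G$ contains no point $(z,0)$ with $z$ balanced. In that case the iterates for $F$ are those for $F_G$, and $\|x_l\|\ge\Lambda_GK_G$. Since the blocks are independent,

$$\mathbb E\|x_l\|^2\ge\prod_{g=1}^Gm_g^{-C}\,\mathbb E\Lambda_g^2 .$$

The steps outside the bodies are central, and so they have $\psi_0<0$. Lemma 3.1 and (19) now give the result with $\delta=Cq^{3/4}/n$. $\square$

## 4 A lower bound for all steplengths

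We now spread the construction over all scales of the spectrum. For quadratics, the exponent $1/2$ is singled out by the identity

$$\int_0^\infty\log|1-u|\,u^{-3/2}\,du=0, \tag{20}$$

a limiting form of the equalization property of the arcsine law used in [3, 7]. To verify it, substitute $u=y^2$. The function $y^{-2}\log|1-y^2|$ has the continuous antiderivative $-y^{-1}\log|1-y^2|-\log|(1+y)/(1-y)|$, which vanishes at $0$ and at $\infty$.

The gain obtained in Section 3 breaks the balance in (20).

**Lemma 4.1** *There is an absolute constant $c>0$ such that the following holds with $\alpha=1/2+cd$. Let $\sigma$ have density proportional to $\sigma^{-1-\alpha}$ on $[1,\kappa]$. If $\kappa$ is large enough in terms of $q$, then*

$$\mathbb E\,\psi(\sigma t)\ge-C_q\,\kappa^{-\alpha}\qquad\text{for all }t>0,$$

*where $C_q>0$ depends only on $q$.*

**Proof.** Put $\Psi_\alpha(t)=\int_t^\infty\psi(u)u^{-1-\alpha}du$. There is an absolute constant $u_0>2$ such that $\psi(u)\ge\frac12\log u$ for $u\ge u_0$.

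The function $\log|1-u|$ is negative for $0<u<2$ and positive for $u>2$. So (20) shows that $\int_t^\infty\log|1-u|\,u^{-3/2}du>0$ for every $t>0$. It follows that the contribution of $\ell$ to $\Psi_{1/2}(t)$ is nonnegative, and is at least an absolute constant for $1/2\le t\le u_0$.

For $t\le1/2$, the indicator term in $\psi_0$ contributes at least $d/4$. The term $-\delta\omega$ contributes at least $-C\delta$ for every $t$. Thus $\Psi_{1/2}\ge d/5$ on $[0,u_0]$.

For $1/2\le\alpha\le2/3$, the derivative of $\Psi_\alpha(t)$ with respect to $\alpha$ is bounded by an absolute constant. Hence $\Psi_\alpha\ge d/10$ on $[0,u_0]$ for $\alpha=1/2+cd$ with $c$ small. Together with the behavior of $\psi$ for $u\ge u_0$, this gives a constant $c_q>0$ such that

$$c_q\log(1+t^\alpha)\le t^\alpha\Psi_\alpha(t)\le C\log(2+t^\alpha)\qquad(t>0).$$

Writing $y=(\kappa t)^\alpha$, we obtain

$$\mathbb E\,\psi(\sigma t)=\frac{\alpha\,t^\alpha\big(\Psi_\alpha(t)-\Psi_\alpha(\kappa t)\big)}{1-\kappa^{-\alpha}}\ge\frac{\alpha\kappa^{-\alpha}}{1-\kappa^{-\alpha}}\Big[c_q\kappa^\alpha\log(1+y/\kappa^\alpha)-C\log(2+y)\Big].$$

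The function $A\mapsto A\log(1+y/A)$ is increasing. So for $\kappa^\alpha\ge A:=2+2C/c_q$, the bracket is at least $c_qA\log(1+y/A)-C\log(2+y)$. This is bounded below on $y\ge0$. $\square$

**Theorem 4.1** *There is an absolute constant $c_1>0$ with the following property. For every $\eta\in(0,1)$ there are $C_\eta$ and $\kappa_\eta$ such that, for all $\kappa\ge\kappa_\eta$ and $N\ge1$, one can find, in some finite dimension:*

- *an SPD matrix $Q$ with spectrum in $[1/\kappa,1]$,*
- *a $C^\infty$ function $f\in\mathcal F(Q,\eta)$, and*
- *a point $x_0\ne x^*$,*

*for which every choice of $t_1,\dots,t_N\ge0$ in (2) gives*

$$\|x_k-x^*\|\ge\exp\big(-C_\eta\,k\,\kappa^{-1/2-c_1\eta^{177}}\big)\,\|x_0-x^*\|,\qquad k\le N .$$

**Proof.** Take $q=\lceil C\eta^{-3}\rceil$ with $C$ so large that Section 3 applies and $\nabla F(x)-x$ is $\eta$-Lipschitz. Since $d=q^{-59}$, the exponent of Lemma 4.1 satisfies $\alpha\ge1/2+c_1\eta^{177}$. We construct $Q$ with spectrum in $[1,\kappa]$; dividing $f$ by $\kappa$ afterwards only rescales the steps.

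Let $\sigma$ be as in Lemma 4.1 and independent of $F$. The steps $t_i$ on $\sigma F$ act as the steps $\sigma t_i$ on $F$. By Lemma 3.2, Jensen's inequality and Lemma 4.1, the iterates for $\sigma F$ satisfy

$$\mathbb E\|x_k\|^2\ge e^{-Cq^{3/4}}\exp(-2C_qk\kappa^{-\alpha}),\qquad k\le N, \tag{21}$$

for each fixed list of nonnegative steps. Zero steps are simply discarded.

We next turn this average into a single function. Let $f_0$ be a diagonal quadratic with $N+1$ distinct eigenvalues in $[1,\kappa]$, started from the unit vector with equal positive entries. Suppose that its $k$-th iterate has norm at most $1$. Then the polynomial $\prod_{i\le k}(1-t_i\lambda)$ is bounded by $\sqrt{N+1}$ at $N+1$ fixed points, so its coefficients are bounded. In particular $\sum_{i\le k}t_i\le T$, for some $T$ that depends only on $f_0$. Once $f_0$ is included as a direct summand, it therefore suffices to treat steps in $[0,T]$.

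Let $f_1$ be the direct sum of $R$ independent copies of $\sigma F$, each started from $R^{-1/2}(e,0,\dots,0)$. By homogeneity, the squared norm of its $k$-th iterate is the empirical mean of $R$ copies of the variable in (21). As functions of the steps in $[0,T]^N$, these variables are uniformly bounded and uniformly Lipschitz. Apply the law of large numbers on a fine finite net of $[0,T]^N$. For large $R$ it gives a realization whose empirical mean is at least half the right side of (21), for all these steps and all $k\le N$.

Convolve $f_1$ with a smooth probability density of small support. This preserves (1). It changes the minimizer, and the iterates with steps in $[0,T]$, by an arbitrarily small amount. Let $f$ be the direct sum of $f_0$ and the smoothed $f_1$. Then $f\in\mathcal F(Q,\eta)$, where $Q$ is diagonal and consists of the eigenvalues of $f_0$ and the sampled values of $\sigma$. For all nonnegative steps,

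$$\|x_k-x^*\|\ge c'_q\exp(-C_qk\kappa^{-\alpha})\|x_0-x^*\|,\qquad k\le N, \tag{22}$$

with $c'_q>0$ independent of $N$.

It remains to remove $c'_q$. Take the function that satisfies (22) for a much larger horizon $N'$. Suppose that from every point other than $x^*$, some list of $k\in[1,N]$ steps reduces the distance by a factor smaller than $\exp(-2C_qk\kappa^{-\alpha})$. Concatenate such lists, starting from $x_0$, until the total length lies in $(N'-N,N']$. By (22), the minimizer is not reached on the way, and

$$c'_q\le\exp\big(-C_q(N'-N)\kappa^{-\alpha}\big).$$

This is false for large $N'$. So some point admits no such list. Taking it as the starting point proves the theorem with $C_\eta=2C_q$. $\square$

To combine the two theorems, let $\mathcal N(\kappa,\eta)$ be the least $N$ with the following property. For every dimension, every $Q$ with spectrum in $[1/\kappa,1]$, every $f\in\mathcal F(Q,\eta)$ and every $x_0$, some $N$ nonnegative steps halve the Euclidean distance to $x^*$.

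**Corollary 4.1** *There are absolute constants $c,C,\eta_0>0$ such that, for $0<\eta\le\eta_0$,*

$$\frac12+c\,\eta^{177}\le\liminf_{\kappa\to\infty}\frac{\log\mathcal N(\kappa,\eta)}{\log\kappa}\le\limsup_{\kappa\to\infty}\frac{\log\mathcal N(\kappa,\eta)}{\log\kappa}\le\frac12+C\,\eta^{1/6}.$$

*The upper bound is achieved by steps that depend only on $\kappa$ and $\eta$.*

**Proof.** The lower bound follows from Theorem 4.1. For the upper bound, take $\varepsilon=(\eta/c_0)^{1/6}$ and repeat the shortest cycle allowed by Theorem 2.1. Since the Euclidean norm and the $Q$-norm differ by a factor of at most $\sqrt\kappa$, $O(\log\kappa)$ cycles suffice. Finally, $1/(2-2\varepsilon)\le1/2+\varepsilon$. $\square$

## 5 Final remarks

The thesis of [13] is stable in an approximate sense. On functions sufficiently close to a quadratic, steplengths alone bring the exponent as close to $1/2$ as we wish, and the required closeness does not depend on $\kappa$. In the exact sense it is not stable: for every fixed $\eta>0$, the gradient direction with nonnegative steps loses a power of $\kappa$ to momentum methods in the worst case.

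Several questions remain. The powers $1/6$ and $177$ are far apart, and we have not tried to optimize either. Theorem 2.1 uses (1) along the whole trajectory, so it is not a local result. The hard function in Theorem 4.1 has a very large dimension, which depends on $\eta$, $\kappa$ and $N$. Negative steplengths are not covered by our proof, which uses their sign in Step 3 of Lemma 3.2. Finally, all results are in exact arithmetic, and we have not tested the relaxed Chebyshev method numerically.
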